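# The Price of Non-Iterative Recovery from Nonlinear Observations using Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much accuracy is lost when a signal in the range of a generative model is recovered without iterating. Standard reconstruction methods alternate between a module that holds the measurements and a module that holds the prior. We allow both modules to be arbitrary, and restrict only the number of rounds $T$ and the number of bits $b$ that they exchange. For noisy $1$-bit measurements, we determine the minimax error as a function of $T$ and $b$, up to absolute constants in the error and logarithmic factors in $b$. Consider $m$ noiseless measurements in dimension $n$ and a model of complexity $h=k\log(Lr)$. For fixed $T$ and large $m/h$, the optimal error $h/m$ costs about $nh(m/h)^{2^{1-T}}$ bits. A non-iterative method must therefore transmit essentially as many bits as the measurement matrix has entries. We also prove a simulation theorem for general nonlinearities and arbitrary priors. It shows that a single back-projected vector does as well as any non-iterative summary of far fewer than $nh$ bits.

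## 1. Introduction

In compressed sensing (CS), a structured signal $x\in\mathbb R^n$ is estimated from $m<n$ measurements taken with a matrix $A=[a_1,\dots,a_m]^T$. Most reconstruction methods keep their two sources of information apart. A data step uses the measurements but not the prior, and a prior step, such as a projection or a denoiser [23], uses the prior but not $A$. This separation lets one trained model serve many measurement devices.

The prior step is usually the expensive one, so it is natural to ask how often the two steps must alternate. We review the background for nonlinear measurements and generative priors below.

### 1.1 Nonlinear Measurement Models

In the single index model (SIM), one observes
$$y_i=f_i(\langle a_i,x\rangle),\qquad i\in[m].\tag{1}$$
Here $\|x\|=1$, the $a_i$ are i.i.d. $\mathcal N(0,I_n)$, and the $f_i$ are i.i.d. copies of a random function $f$, independent of $A$. The best known instance is the noisy $1$-bit model
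$$y_i=\operatorname{sign}(\langle a_i,x\rangle+\sigma\eta_i),\qquad \eta_i\sim\mathcal N(0,1).\tag{2}$$

Plan, Vershynin and Yudovina [3] showed that one projection of $A^Ty/m$ onto the signal set gives an accurate estimate. For $s$-sparse signals and $\sigma=0$, this gives error about $\sqrt{s/m}$, whereas the optimal error is about $s/m$ [4]. Matsumoto and Mazumdar [5] proved that $T$ steps of binary iterative hard thresholding reach about $(s/m)^{1-2^{-T}}$.

### 1.2 Iterative and Non-Iterative Recovery using Generative Models

Following Bora et al. [2], suppose that $x$ lies in the range of an $L$-Lipschitz generative model $G$ with $k$-dimensional inputs. Liu and Liu [1] proposed *OneShot*, which projects $A^Ty/m$ onto the range once. They proved an error bound of order $\sqrt{(k\log L)/m}$, and found experimentally that OneShot often beats the iterative method of [6]. This raises two questions. When is iteration necessary? Could a better non-iterative method replace it?

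Later recovery guarantees [7, 8] and sample complexity lower bounds [9, 10] do not restrict the number of iterations. The lower bounds of Celentano, Montanari and Wu [11] do, but they concern first-order methods in a proportional asymptotic regime. Arjevani and Shamir [12] bound the number of rounds in distributed convex optimization, under a structural assumption when there is more than one round. Communication lower bounds are also known when samples are divided among machines [13, 14], and for low-dimensional linear programs [15]. In our problem one party holds all the samples, and what it lacks is the prior.

### 1.3 Contributions

- For model (2), we determine the trade-off between error, rounds and message size (Theorem 1). The lower bound makes no assumption on the form of the messages or on the computations performed.
- We show that two operations suffice for optimality: averaging the measurements, as in OneShot, and forwarding selected raw measurements. Forwarding is needed only in the last round, where it strictly improves the rate once messages are large enough.
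- For every SIM covered by [1] and every prior, we show that one back-projected vector can simulate any non-iterative method with moderate message size (Theorem 2).

The main technical step is a bound on the Fisher information of a compressed data set (Lemma 1). It rests on the Brascamp–Lieb inequality on the rotation group [18]. The multi-round argument is in the spirit of round elimination [16]. The upper bound combines the update of [4, 5, 6] with margin-based sampling [17].

## 2. Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $B_2^k(r)$ for the radius-$r$ ball in $\mathbb R^k$, and $\mathcal S^{n-1}$ for the unit sphere. The orthogonal projection onto a subspace $E$ is $P_E$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We set $t_\pm=\max\{\pm t,0\}$ and $\operatorname{sign}(0)=0$. Mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats. The letters $C,c$ denote positive constants that may change between lines, and they are absolute unless stated otherwise.

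### 2.2 Setup

A generative model is an $L$-Lipschitz map $G:B_2^k(r)\to\mathcal S^{n-1}$. Its range is $\mathcal R(G)$, and $\mathcal P_G$ is the projection onto the range. Put
$$h=k\log(Lr),\qquad \tau=h/m.$$

A *$(T,b)$-method* consists of a *data module*, which sees $D=(A,y)$, and a *prior module*, which sees all of $G$. Both know the problem parameters and the law of $f$. They share a random string and have unlimited computing power.

In round $t\in[T]$, the data module sends a message $M_t$. The prior module replies if $t<T$, and outputs $\hat x\in\mathcal S^{n-1}$ if $t=T$. The messages and replies have prescribed lengths that total at most $b$ bits.

We call a method *non-iterative* if $T=1$. At polynomial precision, OneShot is a $(1,O(n\log n))$-method, and $T$ steps of projected gradient descent or of a plug-and-play scheme form a $(T,O(Tn\log n))$-method. Larger values of $b$ allow several feature channels, sketches of $A^TA$, or any other encoding. It is essential that the prior module does not know $A$, since otherwise one could simply send $y$.

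For model (2), let $\mathcal E_T(b)$ be the infimum of those $\epsilon$ for which some $(T,b)$-method satisfies $\mathbb P(\|\hat x-x\|\le\epsilon)\ge3/4$ for every $G$ and every $x\in\mathcal R(G)$.

## 3. Main Theorems

Define
$$F(a)=a+\sqrt{\sigma a},\qquad 
\Psi_T(\beta)=F(\tau)+\min\Big\{\tau^{1-2^{-T}},\ F\big(\tau^{1-2^{1-T}}/\beta\big)\Big\}.$$

**Theorem 1.** *Consider model (2) with $0\le\sigma\le1$. Suppose that $Lr\ge n$, $CT^4\log n\le h\le m\le n/16$ and $b\ge CTn\log n$. Then*
$$c\,\Psi_T\Big(\frac{b\log n}{nh}\Big)\ \le\ \mathcal E_T(b)\ \le\ C\,\Psi_T\Big(\frac{b}{nh\log n}\Big).$$

The term $F(\tau)$ is the statistical limit. The two entries of the minimum correspond to averaging and to forwarding in the last round. The condition $Lr\ge n$ matches the usual scaling $L=n^{\Theta(d)}$ for networks of depth $d$ [2].

When $\sigma$ is of constant order, the error is of order $\sqrt\tau$ for all admissible $T$ and $b$, so OneShot is already optimal. Without noise the picture is different, as direct substitution shows.

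**Corollary 1.** *Let $\sigma=0$ in Theorem 1.*

1. *If $b\le n\sqrt{hm}/\log n$, then no non-iterative method improves on the OneShot rate $\sqrt{h/m}$.*
2. *Fix $T$ and let $m/h\to\infty$. The number of bits needed for error $O(h/m)$ is $nh(m/h)^{2^{1-T}}$, up to a factor $O(\log n)$ in either direction. This is $mn$ for one round and $n\sqrt{hm}$ for two rounds.*
3. *If $b\le nh/\log n$, then $\mathcal E_T(b)=\Theta(\tau^{1-2^{-T}})$. Error $O(h/m)$ then takes $\log_2\log(m/h)+O(1)$ rounds as $m/h\to\infty$.*

### 3.1 Proof Outline of Theorem 1

Suppose that the prior module knows an approximation $\theta$ of the signal and the data module does not. The following lemma bounds what one message can add. It is stated for a Gaussian signal and a rescaled matrix.

**Lemma 1.** *Let $n\ge C$ and $m\le n/16$. Let $A$ have i.i.d. $\mathcal N(0,1/n)$ entries, conditioned on $\frac12I\preceq AA^T\preceq2I$. Fix $o\in\mathbb R^n$, $\sigma\ge0$ and $0<\rho\le\frac12$. For standard Gaussian vectors $\theta,\theta',\eta$, independent of each other and of $A$, put*
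$$x=\sqrt{1-\rho^2}\,\theta+\rho\,\theta',\qquad y=\operatorname{sign}\big(A(o+x)+\sigma\eta\big).$$
*Then*
$$I(x;y\mid A,\theta)\le Cm\,\frac{\rho^2}{\rho+\sigma}.\tag{3}$$
*Moreover, every function $M$ of $(A,y)$ with at most $2^b$ values satisfies*
$$I(x;M\mid\theta)\le C\Big(1+\rho^2\,I(x;y\mid A)+\Big(1+\frac bn\Big)\frac{\rho^2}{\rho+\sigma}\log n\Big).\tag{4}$$

The second term of (4) is the order of information carried by one averaged vector. In view of (3), the third is that of about $b/n$ raw measurements.

For the lower bound, we take a model whose range contains the leaves of a random tree, with shorter edges at deeper levels. Lemma 1 implies that after $t$ messages, the prior module has learned little about the branch taken at level $t$. It cannot describe all the candidate branches in its reply, so the data module learns almost nothing about the true one. Each round therefore resolves at most one level. Full details are in Appendices B and C.

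### 3.2 Extension to General Nonlinearities and Arbitrary Priors

For non-iterative methods, a statement is available for each prior individually. With $g\sim\mathcal N(0,1)$, let
$$\hat g(y)=\mathbb E[g\mid f(g)=y],\qquad \lambda^2=\mathbb E\big[\hat g(f(g))^2\big].$$
The assumption $\mathbb E[f(g)g]\ne0$ of [1] implies $\lambda>0$. Applying $\hat g$ entrywise, define the *back-projection* $W=A^T\hat g(y)/\|\hat g(y)\|$. If $\hat g(y)=0$, take $W=a_1$. For model (2) and for linear measurements with Gaussian noise, $W=A^Ty/\|y\|$.

**Theorem 2.** *Fix $f$ with $\lambda>0$, and fix $\delta\in(0,1)$. There are $C,c>0$, depending only on $f$ and $\delta$, such that the following holds for $n\ge C$ and $m\le cn/\log^2n$.*

*For every $(1,b)$-method that uses $m$ measurements and outputs $\hat x$, there is a randomized estimator $\hat x'$ that uses only $G$ and the back-projection of $\lceil(1+\delta)m\rceil$ measurements, and satisfies*
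$$\mathbb P\Big(\|\hat x'-x\|\le t+C\sqrt{\tfrac{(1+b/n)\log n}{m}}\Big)\ \ge\ \mathbb P\big(\|\hat x-x\|\le t\big)-\delta.$$
*This holds for all $t\ge0$ and every random pair $(G,x)$ in which $x$ is marginally uniform on $\mathcal S^{n-1}$.*

The last condition holds for any model and any signal distribution after a common uniformly random rotation. It expresses that the data module was not tailored to the prior. The additive term is negligible next to $\sqrt{h/m}$ when $(1+b/n)\log n\ll h$. The estimator $\hat x'$ need not be computationally efficient. The proof is in Appendix D.

## 4. Conclusion and Future Work

We determined how rounds and message size trade against accuracy in noisy $1$-bit recovery with generative priors. We also showed, for general SIMs, that the back-projection is essentially the best non-iterative summary of moderate size.

Several questions remain:

1. The hard models in Theorem 1 have exponentially long descriptions, and we have not proved the same lower bound for small networks.
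2. The two bounds in Theorem 1 differ by a factor $\log^2n$ in $b$.
3. We have not treated $m>n/16$, or the full trade-off for other nonlinearities.

## References

[1] J. Liu and Z. Liu. Non-iterative recovery from nonlinear observations using generative models. CVPR, 2022.

[2] A. Bora, A. Jalal, E. Price and A. Dimakis. Compressed sensing using generative models. ICML, 2017.

[3] Y. Plan, R. Vershynin and E. Yudovina. High-dimensional estimation with geometric constraints. arXiv:1404.3749.

[4] L. Jacques, J. Laska, P. Boufounos and R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. IEEE Trans. Inf. Theory, 2013.

[5] N. Matsumoto and A. Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. arXiv:2207.03427.

[6] Z. Liu, S. Gomes, A. Tiwari and J. Scarlett. Sample complexity bounds for 1-bit compressive sensing and binary stable embeddings with generative priors. ICML, 2020.

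[7] J. Chen, J. Scarlett, M. Ng and Z. Liu. A unified framework for uniform signal recovery in nonlinear generative compressed sensing. arXiv:2310.03758.

[8] J. Ma, Y. Wu and Z. Liu. Recovery guarantees for posterior sampling of one-bit compressed sensing. arXiv:2610.11834.

[9] Z. Liu and J. Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. arXiv:1908.10744.

[10] A. Kamath, S. Karmalkar and E. Price. Lower bounds for compressed sensing with generative models. arXiv:1912.02938.

[11] M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. arXiv:2002.12903.

[12] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.

[13] M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. arXiv:1506.07216.

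[14] L. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[15] S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. arXiv:1903.05617.

[16] P. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. J. Comput. Syst. Sci., 1998.

[17] M.-F. Balcan, A. Broder and T. Zhang. Margin based active learning. COLT, 2007.

[18] F. Barthe, D. Cordero-Erausquin, M. Ledoux and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. arXiv:0907.2858.

[19] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[20] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal., 2019.

[21] P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. Ann. Inst. H. Poincaré Probab. Statist., 1987.

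[22] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. IEEE Trans. Inf. Theory, 2010.

[23] S. Venkatakrishnan, C. Bouman and B. Wohlberg. Plug-and-play priors for model based reconstruction. GlobalSIP, 2013.

---

# Supplementary Material

Appendix A collects auxiliary results. Appendices B, C and D prove Lemma 1, Theorem 1 and Theorem 2 respectively. The hypotheses allow us to take $n$ larger than any fixed constant.

## A. Auxiliary Results

We use four standard facts.

**(F1)** A random vector $X\in\mathbb R^d$ satisfies $\|\mathbb EX\|^2\le2\,\mathrm{KL}(X\,\|\,\mathcal N(0,I))$. If $X\in\mathcal S^{d-1}$, then $\|\mathbb EX\|^2\le\frac2d\mathrm{KL}(X\,\|\,\mathrm{Unif})$. Both follow from the Donsker–Varadhan formula with linear test functions.

**(F2)** For any event $B$, we have $P(B)\le(\mathrm{KL}(P\|P')+1)/\log(1/P'(B))$.

**(F3)** A density $e^{-V}$ with $\nabla^2V\succeq S\succ0$ has covariance at most $S^{-1}$. If $S=I$, each centered unit linear functional has tails bounded by $2e^{-t^2/2}$ [19].

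**(F4)** If $Y\ge0$ and $\mathbb P(|Z|>t)\le2e^{-t^2/4}$ for all $t$, then
$$\mathbb E[YZ^2]\le C\log n\,\mathbb EY+n^{-10}(\mathbb EY^2)^{1/2}.$$
To see this, split at $Z^2=C\log n$ and use Cauchy–Schwarz.

**Lemma 2.** *Let $Q\in SO(d)$ have relative entropy $\Delta<\infty$ with respect to Haar measure. For a subspace $E$, let $\Delta_E$ be the corresponding relative entropy of the restriction $Q|_E$. Then every finite measure $\nu$ on subspaces satisfies*
$$\int\Delta_E\,d\nu\le2\Big\|\int P_E\,d\nu\Big\|\,\Delta.$$

*Proof.* Proposition 9 of [18] states that if $\sum_ic_iP_{E_i}\preceq I$ with $c_i>0$, and each $f_i\ge0$ depends only on $Q|_{E_i}$, then $\int\prod_if_i^{c_i/2}\le\prod_i(\int f_i)^{c_i/2}$ under Haar measure. Take $f_i$ to be the density of $Q|_{E_i}$. The Donsker–Varadhan formula gives $\sum_i\frac{c_i}2\Delta_{E_i}\le\Delta$. This proves the claim for finitely supported $\nu$. The general case follows by sampling from $\nu$ and using the law of large numbers. ∎

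The next lemma says that a short message reveals little about a direction that is well spread given the data.

**Lemma 3.** *Let $U\subset\mathbb R^n$ be a subspace of dimension at most one, and let $\Gamma$ be the group of rotations that fix $U$ pointwise. Suppose that $\Gamma$ acts on $X$ and on $D$ and preserves the law of $(X,D)$. Assume that:*

- *$v\in U^\perp$ is a unit vector and an equivariant function of $D$;*
- *$Y\ge0$ is an integrable invariant function of $(X,D)$;*
- *on $\{Y>0\}$, $\omega=(\omega_j)$ is an equivariant function of $(X,D)$ consisting of one or two orthonormal vectors orthogonal to $U$ and $v$;*
- *$M$ is an arbitrary function of $D$ with at most $2^b$ values.*

*Then, on an extended probability space, there is a $\sigma$-field $\mathcal F$ with the following properties. The vector $v$ and all invariant functions of $(X,D)$ are $\mathcal F$-measurable. Given $\mathcal F$, the frame $\omega$ is uniform among frames orthogonal to $U$ and $v$. Finally,*
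$$\mathbb E\big[Y\,\mathrm{KL}(P_{\omega|\mathcal F,M}\|P_{\omega|\mathcal F})\big]\le2b\,\mathbb E\Big\|\mathbb E\Big[Y\sum_j\omega_j\omega_j^T\,\Big|\,D\Big]\Big\|.$$

*Proof.* Realize $(X,D)$ as $Q\cdot(X_0,D_0)$, where $(X_0,D_0)$ is a copy of the pair and $Q$ is an independent Haar element of $\Gamma$. Let $\mathcal F$ be generated by $(X_0,D_0,v)$.

Given $(D_0,v)$, the rotation $Q$ is uniform on $\{Q:Qv(D_0)=v\}$. This set is a coset of the rotation group of $(U+\mathbb Rv(D_0))^\perp$. Conditioning further on $M$ produces a relative entropy $\Delta$ with $\mathbb E[\Delta\mid D_0,v]\le b$.

Moreover, $X_0$ is independent of $(Q,v,M)$ given $D_0$, and $\omega=Q\,\omega(X_0,D_0)$. Apply Lemma 2 conditionally on $(D_0,v,M)$. Take $\nu$ to be the conditional law of the span of $\omega(X_0,D_0)$ given $D_0$, weighted by $Y$. Averaging gives the claim. ∎

## B. Proof of Lemma 1 (Information in One Message)

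### B.1 Reduction to Fisher Information

Let $\ell(\theta)=\mathbb P(y\mid A,\theta)$, and let $s=\nabla\log\ell(\theta)$ be the score. Since $A$ is independent of $\theta$, the score of $M$ is $\mathbb E[s\mid\theta,M]$. Put
$$J(\rho)=\mathbb E\big\|\mathbb E[s\mid\theta,M]\big\|^2.$$

The function $\theta\mapsto\mathbb P(M=j\mid\theta)$ is the Ornstein–Uhlenbeck semigroup at time $-\frac12\log(1-\rho^2)$ applied to $x\mapsto\mathbb P(M=j\mid x)$. De Bruijn's identity [19], summed over $j$, gives
$$I(x;M\mid\theta)=I(x;M)-I(\theta;M)=\int_0^\rho J(t)\,\frac{t\,dt}{1-t^2}.\tag{5}$$
Likewise, $I(x;y\mid A,\theta)$ equals this integral with $\mathbb E\|s\|^2$ in place of $J$.

Write $\varsigma=(\sigma^2+\rho^2/4)^{1/2}$. Since $\int_0^\rho\frac{t\,dt}{t+\sigma}\le\frac{\rho^2}{\rho+\sigma}$, it suffices to prove
$$\mathbb E\|s\|^2\le\frac{Cm}\varsigma,\qquad J(\rho)\le C\Big(I(x;y\mid A)+\Big(1+\frac bn\Big)\frac{\log n}\varsigma+\varsigma^{-3/2}\Big).\tag{6}$$
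The first bound implies the second when $b\ge mn$, so we assume $b\le mn$.

### B.2 Moments of the Score

Given $A$, the vector $\rho A\theta'+\sigma\eta$ has the law of $\eta'+\varsigma\eta''$, where $\eta'\sim\mathcal N(0,\rho^2(AA^T-I/4))$ and $\eta''\sim\mathcal N(0,I)$ are independent. We may thus write
$$y=\operatorname{sign}(z+\varsigma\eta''),\qquad z=A\big(o+\sqrt{1-\rho^2}\,\theta\big)+\eta'.$$
Given $A$, the vector $z$ is Gaussian with covariance $AA^T-\rho^2I/4\succeq I/4$.

Let $\psi=\varphi/\Phi$, $\zeta_i=y_iz_i/\varsigma$ and $q_i=y_i\psi(\zeta_i)/\varsigma$. Differentiating $\ell(\theta)=\mathbb E_{\eta'}\prod_i\Phi(\zeta_i)$ gives
$$s=\sqrt{1-\rho^2}\,A^T\mathbb E[q\mid\theta,D],\qquad -\nabla s\preceq\varsigma^{-2}A^T\operatorname{diag}\big(\mathbb E[-\psi'(\zeta_i)\mid\theta,D]\big)A.\tag{7}$$
In the second relation we dropped a negative semidefinite covariance term.

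Given $(A,\theta,z)$, the $q_i$ are independent and centered. For $j\in\{2,4\}$, the conditional moment of $(\varsigma q_i)^j$ is a fixed Lebesgue integrable function of $z_i/\varsigma$. The density of $z_i$ is at most $1$. Hence $\mathbb Eq_i^j\le C\varsigma^{1-j}$, and
$$\mathbb E\|s\|^2\le Cm/\varsigma,\qquad\mathbb E\|s\|^4\le Cm^2/\varsigma^3.\tag{8}$$
This proves the first part of (6). By Jensen's inequality, conditional independence and (F4), we also have
$$\mathbb E\langle s,\theta\rangle^2\le\sum_i\mathbb E\big[q_i^2(A\theta)_i^2\big]\le Cm\big(\varsigma^{-1}\log n+\varsigma^{-3/2}\big).\tag{9}$$

### B.3 The Score Given the Data

The posterior density of $\theta$ is proportional to $\ell(\theta)e^{-\|\theta\|^2/2}$, and $\ell$ is log-concave by Prékopa's theorem. So (F3) applies with $S=I$. Let $u=\mathbb E[\theta\mid D]$. Integration by parts gives
$$\mathbb E[s\mid D]=u,\qquad\operatorname{Cov}(s\mid D)=\mathbb E[-\nabla s\mid D]+\operatorname{Cov}(\theta\mid D)-I\preceq\mathbb E[-\nabla s\mid D].\tag{10}$$

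With $\kappa=\|\operatorname{Cov}(s\mid D)\|$, we claim that
$$\mathbb E\|u\|^2\le2I(x;y\mid A),\qquad\mathbb E\kappa\le C\sqrt{\log n}/\varsigma.\tag{11}$$
The first bound follows from (F1) and $I(\theta;D)\le I(x;y\mid A)$.

For the second, note that given $(A,z_{-i})$, we have $z_i\sim\mathcal N(\mu_i,\sigma_i^2)$ with $\sigma_i^2\ge1/4$. Put
$$\gamma_i=\frac{\varsigma}{\sqrt{\sigma_i^2+\varsigma^2}},\qquad t_i=\frac{y_i\mu_i}{\sqrt{\sigma_i^2+\varsigma^2}}.$$
Conditioning further on $y$ reweights this Gaussian by $\Phi(\zeta_i)/\Phi(t_i)$. We have
$$-\psi'(\zeta)\Phi(\zeta)=\varphi(\zeta)\big(\zeta+\psi(\zeta)\big)\le\varphi(\zeta)(1+\zeta_+).$$
Under the unweighted Gaussian, $\varphi(\zeta_i)$ has mean $\gamma_i\varphi(t_i)$. After tilting by $\varphi(\zeta_i)$, the variable $\zeta_i$ is Gaussian with mean $\gamma_it_i$ and variance at most $1$. Therefore
$$\mathbb E[-\psi'(\zeta_i)\mid D,z_{-i}]\le\gamma_i\psi(t_i)\big(2+(t_i)_+\big)\le C\varsigma\big(1+(t_i)_-\big).$$

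Since $\Phi(t_i)$ is the conditional probability of the observed $y_i$, we have $\mathbb P(t_i\le-t)\le\Phi(-t)$ for $t>0$. Thus $\mathbb E\max_i(t_i)_-\le C\sqrt{\log n}$. Together with (7) and (10), this proves (11).

### B.4 The Score Given the Message

The law of $(\theta,A,y)$ is invariant under $(\theta,A,y)\mapsto(Q\theta,AQ^T,y)$ for rotations $Q$ that fix $U=\mathbb Ro$ pointwise. Let $v$ be the direction of $P_{U^\perp}u$, or of $P_{U^\perp}a_1$ if the former vanishes. Then $V=U+\mathbb Rv$ contains $u$ and has dimension at most two.

Let $\omega_1$ be the direction of $P_{V^\perp}\theta$, and decompose
$$s=P_Vs+\langle s,\omega_1\rangle\omega_1+s_\perp.$$
Let $\mathcal G$ be the event that $\|\theta\|^2\le2n$ and $\|P_{V^\perp}\theta\|^2\ge n/2$. By (7) and (10), $V$ lies in the span of $o$ and the rows of $A$, which is independent of $\theta$. Hence $\mathbb P(\mathcal G^c)\le2e^{-cn}$, and (8) gives $\mathbb E[\|s\|^2\mathbf 1_{\mathcal G^c}]\le C\varsigma^{-3/2}$.

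The first two components satisfy
$$\mathbb E\|P_Vs\|^2\le\mathbb E\|u\|^2+2\mathbb E\kappa,\qquad\langle s,\omega_1\rangle^2\mathbf 1_{\mathcal G}\le\tfrac4n\langle s,\theta\rangle^2+8\|P_Vs\|^2.$$
By (9) and (11), their contributions are within the bound (6).

For the last component, apply Lemma 3 with $X=\theta$, $Y=\|s_\perp\|^2\mathbf 1_{\mathcal G}$ and $\omega_2=s_\perp/\|s_\perp\|$. The vector $\theta$ is determined by $(\mathcal F,\omega_1)$. Given $(\mathcal F,\omega_1)$, the vector $\omega_2$ is uniform on the unit sphere of a space of dimension at least $n-3$. Jensen's inequality, (F1) and the chain rule for relative entropy give
$$\begin{aligned}
\mathbb E\big\|\mathbb E[s_\perp\mathbf 1_{\mathcal G}\mid\theta,M]\big\|^2
&\le\mathbb E\Big[Y\,\big\|\mathbb E[\omega_2\mid\mathcal F,M,\omega_1]\big\|^2\Big]\\
&\le\frac{4b}{n-3}\,\mathbb E\big\|\mathbb E[Y(\omega_1\omega_1^T+\omega_2\omega_2^T)\mid D]\big\|.
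\end{aligned}\tag{12}$$

Fix $D$ and a unit vector $w\perp V$. We have $Y\le\|s-u\|^2$ and
$$\langle s_\perp,w\rangle=\langle s-u,w\rangle-\langle s-u,\omega_1\rangle\langle\omega_1,w\rangle.$$
On $\mathcal G$, also $\langle\omega_1,w\rangle^2\le\frac2n\langle\theta-u,w\rangle^2$. Hence
$$Y\big(\langle\omega_1,w\rangle^2+\langle\omega_2,w\rangle^2\big)\le2\langle s-u,w\rangle^2+\tfrac6n\|s-u\|^2\langle\theta-u,w\rangle^2.$$
By (F3) and (F4), the conditional expectation of the right side is, uniformly in $w$, at most
$$2\kappa+\frac Cn\Big(\log n\;\mathbb E[\|s-u\|^2\mid D]+n^{-10}\,\mathbb E[\|s-u\|^4\mid D]^{1/2}\Big).$$
By (8) and (11), this has mean at most $C(\varsigma^{-1}\log n+n^{-10}\varsigma^{-3/2})$. Substituting into (12) and using $b\le mn$ proves (6), and hence the lemma. ∎

## C. Proof of Theorem 1 (Trade-off for $1$-bit Measurements)

Throughout this appendix, put $\alpha_t=\frac12(T-t+1)^{-2}$ and $Y=\tau^{-2^{1-T}}$. Then $\sum_t\alpha_t<1$ and
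$$\Psi_T(\beta)=F(\tau)+\min\{\tau\sqrt Y,\ F(\tau Y/\beta)\}.$$

### C.1 Lower Bound

Let $\beta=b\log n/(nh)$.

**The random model.** Take scales $1=\epsilon_0>\dots>\epsilon_T>\epsilon_{T+1}=0$, to be chosen later, with $\rho_t=\epsilon_t/\epsilon_{t-1}\le\frac12$. Form a rooted tree of depth $T$ in which each node of depth $t-1$ has $K_t=\lfloor e^{\alpha_th/2}\rfloor$ children. Give every node an independent $\mathcal N(0,I_n)$ label.

A leaf whose path has labels $\theta_0,\dots,\theta_T$ is assigned the point $X/\|X\|$, where
$$X=\sum_{t=0}^T\sqrt{\epsilon_t^2-\epsilon_{t+1}^2}\;\theta_t.$$
The signal is the point of a uniformly random leaf $J=(J_1,\dots,J_T)$. From now on, $\theta_t$ and $X$ refer to that leaf.

There are at most $e^{h/2}\le(Lr/2\pi)^k$ leaves. We can therefore assign them centers in $B_2^k(r)$ that are $2\pi/L$ apart. Let $G$ map each center to its leaf point, and move along a geodesic to a fixed base point as the distance from the center grows to $\pi/L$. Elsewhere let $G$ equal the base point. This map is $L$-Lipschitz.

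With probability $1-e^{-cn}$, the leaf points are pairwise $c\epsilon_T$ apart. Indeed, the distance from one leaf vector to the line spanned by another is at least $\epsilon_T$ times the norm of an $(n-2)$-dimensional standard Gaussian. This norm is at least $c\sqrt n$, and the leaf vector has norm at most $C\sqrt n$, except with probability $2e^{-2n}$. A union bound over at most $e^h$ pairs gives the claim. On this event, an estimate with error below half the separation identifies $J$.

**Two changes of measure.** Rescale $A$ to have $\mathcal N(0,1/n)$ entries, so that
$$y=\operatorname{sign}\big(AX+\sigma n^{-1/2}\|X\|\,\eta\big).$$
Conditioning on $\frac12I\preceq AA^T\preceq2I$ changes probabilities by at most $2e^{-cn}$. Replacing $n^{-1/2}\|X\|$ by $1$ costs relative entropy at most $\frac m2\mathbb E\log(n/\|X\|^2)\le m/(n-2)$, hence total variation at most $0.2$.

We make both changes. To obtain $\mathcal E_T(b)\ge c\epsilon_T$, it now suffices to show that $J$ is identified with probability at most $0.1$.

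We will use the following elementary fact, valid for $0<c'\le1$:
$$\epsilon\le c'F(a)\quad\Longrightarrow\quad\epsilon^2/(\epsilon+\sigma)\le4c'a.\tag{13}$$

**The statistical limit.** Use a tree of depth one with $\epsilon_1=c'F(\tau)$. By (3) and (13), the information in $D$ about $J$, given the tree, is at most $I(X;y\mid A,\theta_0)\le Cc'h$. For small $c'$, Fano's inequality shows that $\mathcal E_T(b)\ge cF(\tau)$ for all $T$ and $b$.

We may therefore assume that $\min\{\tau\sqrt Y,F(\tau Y/\beta)\}\ge C_1F(\tau)$ for a large constant $C_1$. This implies
$$Y\ge C_1\max\{1,\beta\},\qquad b\le mn.\tag{14}$$

**An auxiliary transcript law.** By averaging, fix the shared random string. Append a $T$-th reply that names the leaf closest to $\hat x$. All replies together then have at most $2b$ bits.

Let $\pi_t$ be the transcript through the $t$-th reply. Let $\mathcal T_t$ be the set of labelled trees on which the prior module gives those replies to those messages. Define $p_{t,j}$ to be the probability of $\mathcal T_t$ when the labels at depths $0,\dots,j$ along $J$ are fixed to $\theta_0,\dots,\theta_j$ and all other labels are random. Set $p_{0,0}=1$. Given $(J,\theta_0,\dots,\theta_T,D)$, a transcript consistent with the data module has probability $p_{T,T}$.

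Define a second law $\mathbb P^*$ as follows. The variables $(J,\theta_0,\dots,\theta_T,D)$ and the data module are unchanged, but the $t$-th reply is drawn with probability $p_{t,t-1}/p_{t-1,t-1}$. If the denominator vanishes, a fixed reply is used. When no denominator vanishes, the likelihood ratio of the true law to $\mathbb P^*$ is
$$\prod_{t=1}^TR_t,\qquad R_t=p_{t,t}/p_{t,t-1}.\tag{15}$$

Under $\mathbb P^*$, the $t$-th reply uses only the earlier transcript, $\theta_{<t}$, $J_{<t}$ and independent coins. In particular, $J_t$ is independent of $(\pi_t,\theta_{<t},J_{<t})$. So the last reply equals $J$ with $\mathbb P^*$-probability at most $1/K_T$. It remains to show that the two laws are close.

**Information per round.** Let $I_t=I(\theta_t;\pi_t\mid\theta_{<t},J)$, computed under $\mathbb P^*$. Condition on $\theta_{\le t-2}$, $J$ and the coins. Then $(M_1,\dots,M_t)$ is a function of $D$, and $\pi_t$ is a function of these messages and $\theta_{t-1}$. Also,
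$$X/\epsilon_{t-1}=o+\sqrt{1-\rho_t^2}\,\theta_{t-1}+\rho_t\theta',$$
with $o$ fixed and $\theta'$ a standard Gaussian vector independent of $\theta_{t-1}$. We can thus apply (4) with noise level $\sigma/\epsilon_{t-1}$.

After averaging, the information term on the right of (4) becomes $I(X;y\mid A,\theta_{\le t-2})$. This is at most $Cm\epsilon_{t-1}$, by (3) for $t\ge2$ and trivially for $t=1$. Consequently,
$$I_t\le C\Big(1+\frac{m\epsilon_t^2}{\epsilon_{t-1}}+\frac{\epsilon_t^2\,\beta h}{\epsilon_{t-1}(\epsilon_t+\sigma)}\Big).\tag{16}$$

For a small constant $c_1$, choose
$$\epsilon_t=c_1\alpha_t^2\,\tau^{1-2^{-t}}\quad(1\le t<T),\qquad\epsilon_T=c_1^2\min\{\tau\sqrt Y,\ F(\tau Y/\beta)\}.$$

For $t<T$, we have $m\epsilon_t^2/\epsilon_{t-1}\le16c_1\alpha_t^2h$ and $\rho_t\le16\tau^{2^{-t}}\le16Y^{-(T-t)}$. If $C_1$ is large in terms of $c_1$, then (14) gives $\rho_t\max\{1,\beta\}\le c_1\alpha_t^2$. This controls the last term of (16), which is at most $\rho_t\beta h$.

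For $t=T$, we have $\epsilon_{T-1}\ge c_1\tau Y/64$. Hence $\rho_T\le64c_1$, and by (13) the last two terms of (16) are at most $Cc_1h$.

Since $h$ exceeds a large multiple of $T^4$, we obtain for every $t$ that
$$\rho_t\le\tfrac12,\qquad I_t+1\le Cc_1\alpha_t^2h,\tag{17}$$
where $C$ does not depend on $c_1$.

**Closeness of the two laws.** Let $B_t$ be the event that $p_{t,t-1}\ge2^{-3b}$ and $R_t<1-\alpha_t/100$.

As a function of $\theta_t$, the ratio $R_t$ is a density with respect to $\mathcal N(0,I_n)$. It is the density of the label of child $J_t$, given $\mathcal T_t$ and the labels of its ancestors. The $K_t$ sibling labels are independent before conditioning on $\mathcal T_t$. Their relative entropies after conditioning therefore sum to at most $\log(1/p_{t,t-1})$.

Suppose for a moment that $\theta_t$ is replaced by an independent Gaussian vector when evaluating $R_t$. Since $J_t$ is conditionally uniform, the Pinsker and Markov inequalities bound the probability of $B_t$ by
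$$\frac{100}{\alpha_t}\sqrt{\frac{3b}{K_t}}\le K_t^{-1/4}.$$
Here we used $b\le n^2$ and $h\ge CT^2\log n$. The replacement costs relative entropy $I_t$. So (F2) and (17) give $\mathbb P^*(B_t)\le\alpha_t/100$ for small $c_1$.

Let $\Pi$ be the product of the probabilities of the replies actually drawn. There are at most $2^{2b}$ reply sequences, so $\mathbb P^*(\Pi<2^{-2b}/100)\le0.01$. Suppose that $\Pi\ge2^{-2b}/100$ and no $B_t$ occurs. Induction on $t$ gives
$$p_{t,t-1}\ge\Pi\prod_{j<t}R_j\ge2^{-3b},\qquad R_t\ge1-\alpha_t/100.$$

Thus (15) is at least $0.99$ with $\mathbb P^*$-probability at least $0.98$. The two laws are within $0.03$ in total variation, and $J$ is identified with probability at most $0.03+1/K_T\le0.1$. Hence $\mathcal E_T(b)\ge c\epsilon_T\ge c\,\Psi_T(\beta)$. ∎

### C.2 Upper Bound

Now let $\beta=b/(nh\log n)$. Round $t$ uses a fresh block of $m_t=\lfloor\alpha_tm\rfloor$ measurements. Let $\mathcal K\subset\mathcal R(G)$ be an $n^{-3}$-net with $|\mathcal K|\le e^{5h}$.

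Every transmitted vector is rounded to accuracy $n^{-3}$, and replies are rounded to a fixed net of the sphere. A vector then takes $Cn\log n$ bits unless its norm exceeds $n$. In that case the method aborts, which happens with probability at most $e^{-n}$.

**Averaging.** Let $u$ be the previous reply, with $u=0$ in round one. The data module sends
$$v=\sqrt{2/\pi}\;u+\frac1{m_t}\sum_i\Delta_ia_i,\qquad\Delta_i=y_i-\operatorname{sign}\langle a_i,u\rangle.$$
The prior module computes $x_t=\mathcal P_G(\tilde v)$, where $\tilde v$ is the rounded vector. Round one is OneShot, and we extend the analysis of [1].

Condition on $u$, and put $S=\|u-x\|+\sigma+\tau$. We have $\mathbb Ev=\mu x$ with $\mu=\sqrt{2/(\pi(1+\sigma^2))}\ge\frac12$. For $u\ne0$, the probability that $\Delta_i\ne0$ is the angle between $(x,\sigma)$ and $(u,0)$ divided by $\pi$. So $\mathbb E\Delta_i^2\le CS$, and this also holds for $u=0$.

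Let $E=\operatorname{span}(x,u)$. Since $\Delta_i$ depends only on the direction of $(P_Ea_i,\eta_i)$,
$$\mathbb E\|P_Ev-\mu x\|^2\le\frac{3\,\mathbb E\Delta_i^2}{m_t},\qquad P_{E^\perp}v=\frac{\|\Delta\|}{m_t}P_{E^\perp}g,$$
where $g$ is a standard Gaussian vector independent of $\Delta$. The variable
$$Z=\max_{w\in\mathcal K\setminus\{x\}}\frac{\langle P_{E^\perp}g,w-x\rangle_+}{\|w-x\|}$$
satisfies $\mathbb EZ^2\le Ch$.

Projection onto a subset of the sphere is unchanged by positive scaling. Hence $d=\|x_t-x\|$ satisfies
$$\frac\mu2d^2\le\langle\tilde v-\mu x,x_t-x\rangle\le\big(\|P_Ev-\mu x\|+n^{-3}\big)d+\frac{\|\Delta\|}{m_t}\big(Z(d+n^{-3})+n^{-3}\|g\|\big).$$
Solving for $d$ gives $\mathbb Ed\le C\sqrt{hS/m_t}+C/n\le C\sqrt{hS/m_t}$.

Let $S_t$ be the mean of $S$ for the reply in round $t$. Then $S_0\le3$, and Jensen's inequality gives
$$S_t\le C(T-t+1)\sqrt{\tau S_{t-1}}+\sigma+\tau.$$
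By induction, $S_t\le C'(T-t+1)^2(\tau^{1-2^{-t}}+\sigma)$ for a large absolute constant $C'$. In particular,
$$S_{T-1}\le C(\tau Y+\sigma),\qquad\mathbb E\|x_T-x\|\le C\big(\tau\sqrt Y+\sqrt{\sigma\tau}\big).$$
By Markov's inequality, this proves the upper bound unless $\sigma<\tau Y$ and the second entry of the minimum in $\Psi_T$ is the smaller one. In that case we change the last round.

**Forwarding.** With probability at least $0.9$, the last reply satisfies $\|u-x\|\le\epsilon:=\min\{2,C\tau Y\}$. If $T=1$, take any unit vector $u$. Condition on such a $u$, and note that $\epsilon\ge\max\{\sigma,\tau\}$.

The data module sends the first
$$N=\big\lfloor c\min\{b/(n\log n),\,m\epsilon\}\big\rfloor$$
pairs $(\tilde a_i,y_i)$ in its block with $|\langle a_i,u\rangle|\le16\epsilon$. This band has probability $\Theta(\epsilon)$, so enough pairs exist with probability $1-e^{-ch}$. We may treat the selected rows as i.i.d. samples from the band. The prior module treats the $\tilde a_i$ as exact, and maximizes the likelihood of model (2) over $w\in\mathcal K$ with $\|w-u\|\le2\epsilon$.

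Let $x_0\in\mathcal K$ be closest to $x$. Except with probability $C/n$, every label equals $\operatorname{sign}(\langle\tilde a_i,x_0\rangle+\sigma\eta_i)$. So we may assume that the labels are generated in this way.

Fix a candidate $w$ with $d=\|w-x_0\|\ge\tau$, and note that $d\le4\epsilon$. Choose three orthonormal directions whose span contains $u$, with the first two along $w+x_0$ and $w-x_0$. Let $g_1,g_2,g_3$ be the corresponding coordinates of $a\sim\mathcal N(0,I_n)$. The event
$$|g_1|\le(d+\sigma)/8,\qquad1\le g_2\le2,\qquad|g_3|\le1$$
has probability at least $c(d+\sigma)$. It implies $|\langle a,u\rangle|\le2(d+\sigma)+6\epsilon\le16\epsilon$. On this event:

- if $d\le\sigma$, then $\langle\tilde a,w\rangle$ and $\langle\tilde a,x_0\rangle$ lie in $[-2\sigma,2\sigma]$ and differ by at least $d/2$;
- if $d>\sigma$, then $\langle\tilde a,w\rangle\ge d/5$ and $\langle\tilde a,x_0\rangle\le-d/5$.

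In both cases, the two label distributions differ by at least $cd/(d+\sigma)$ in total variation. The Hellinger affinity of one forwarded pair is therefore at most $1-cd^2/(\epsilon(d+\sigma))$. By Markov's inequality for the square root of the likelihood ratio, $w$ has likelihood at least that of $x_0$ with probability at most
$$\exp\Big(-\frac{cNd^2}{\epsilon(d+\sigma)}\Big).$$

A union bound over $\mathcal K$ shows that, with probability $1-e^{-h}$, the maximizer has $d\le\tau$ or $d^2/(d+\sigma)\le C\epsilon h/N$. Hence its error is at most
$$C\big(\tau+F(\epsilon h/N)\big)\le C\big(F(\tau)+F(\tau Y/\beta)\big).$$
The method uses at most $C(T+N)n\log n\le b$ bits and succeeds with probability at least $3/4$. ∎

## D. Proof of Theorem 2 (Simulation by the Back-Projection)

Here $A$ has standard Gaussian entries, $x$ is uniform on the sphere, and $u=\mathbb E[x\mid D]$. Constants may depend on $f$ and $\delta$. We may assume $m\ge C\log n$, since otherwise the additive term can be made to exceed $2$. The notation $o_P(1)$ refers to $n\to\infty$, uniformly in $m$. We fix the shared random string, which $\hat x'$ can draw for itself.

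### D.1 Auxiliary Results for Proving Theorem 2

**Lemma 4.** *We have $\mathbb E\|\operatorname{Cov}(x\mid D)\|\le C(\log n)/n$ and $\|u\|\le(\lambda+o_P(1))\sqrt{m/n}$.*

*Proof.* Put $z=Ax$ and $\Sigma=AA^T/n$. Then
$$x=\tfrac1nA^T\Sigma^{-1}z+x_\perp,\tag{18}$$
where, given $(A,z,y)$, the vector $x_\perp$ is rotation invariant in $\ker A$.

Given $A$, the density of $z$ is at most twice that of $\mathcal N(0,\Sigma)$ (cf. [21]). Indeed, with $t=z^T\Sigma^{-1}z$, the density ratio is
$$\frac{\Gamma(n/2)}{\Gamma((n-m)/2)\,(n/2)^{m/2}}\,(1-t/n)_+^{(n-m-2)/2}e^{t/2}.$$
It is largest at $t=m+2$, where Stirling's formula bounds it by $(1-m/n)^{-1/2}e^{2/(n-m)}\le2$.

*Covariance.* Let $\delta_0=C\sqrt{(m+\log n)/n}$ and $B^2=30\log n$. The event $\mathcal G$ that $\|\Sigma^{-1}-I\|\le\delta_0$ and $\|z\|_\infty\le B$ fails with probability at most $n^{-5}$. Let $\mathbb P'$ be the law of $(A,z,y)$ with $z\mid A\sim\mathcal N(0,\Sigma)$, restricted to $\mathcal G$ without renormalizing.

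Under $\mathbb P'$, the posterior of $z$ is proportional to $e^{z^TKz/2}\prod_i\nu_i(dz_i)$. Here $K=(1+2\delta_0)I-\Sigma^{-1}$, and each $\nu_i$ is a measure on $[-B,B]$. The assumption on $m$ gives $0\prec B^2K\preceq I/2$.

Following [20], consider $z'=K^{1/2}z+g$ with an independent standard Gaussian vector $g$. Its density is proportional to
$$e^{-\|z'\|^2/2}\int e^{\langle K^{1/2}z',z\rangle}\prod_i\nu_i(dz_i),$$
whose negative log-Hessian is at least $I-B^2K$. By (F3),
$$I+K^{1/2}\operatorname{Cov}'(z\mid D)K^{1/2}\preceq(I-B^2K)^{-1}.$$
Hence $\operatorname{Cov}'(z\mid D)\preceq2B^2I$.

Let $\bar z$ be the posterior mean under $\mathbb P'$. Let $R$ be the density of the law of $D$ under $\mathbb P'$ relative to its true law, so that $\mathbb ER\le1$. Since $\mathbb P\le2\mathbb P'$ on $\mathcal G$,
$$\mathbb E\big[(z-\bar z)(z-\bar z)^T\mathbf 1_{\mathcal G}\mid D\big]\preceq4B^2R\,I.$$
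Bound $\operatorname{Cov}(x\mid D)$ by the second moment of $x$ about $\frac1nA^T\Sigma^{-1}\bar z$. This center has norm at most $1$, and we take it to be $0$ where $R=0$. By (18),
$$\mathbb E\|\operatorname{Cov}(x\mid D)\|\le\frac{8B^2}n+\frac1{n-m}+4\,\mathbb P(\mathcal G^c)\le\frac{C\log n}n.$$

*Mean.* Marginally $z\sim\mathcal N(0,I_m)$, and $\mathbb E[z^T\Sigma^{-1}z]=m$. The density bound and the Bartlett decomposition of $\det\Sigma$ give
$$I(z;A)\le\log2-\tfrac12\mathbb E\log\det\Sigma\le\log2+\tfrac12\sum_{j=0}^{m-1}\log\frac n{n-j-2}\le C\Big(1+\frac{m^2}n\Big).$$
The $z_i$ are independent given $y$. So $\sum_iI(z_i;A\mid y)\le I(z;A\mid y)\le I(z;A)$, and by symmetry each summand is $o(1)$. Pinsker's inequality and the bounded fourth moment of $z_i$ yield
$$\mathbb E\big(\mathbb E[z_i\mid D]-\hat g(y_i)\big)^2=o(1).$$
Thus $\|\mathbb E[z\mid D]\|=(\lambda+o_P(1))\sqrt m$, and (18) gives the bound on $u$. ∎

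Enlarge $D$ by a uniformly random unit vector $\xi\in\ker A$, and define
$$v=\frac{u+\xi/\sqrt n}{\sqrt{\|u\|^2+1/n}},\qquad\gamma=\langle x,v\rangle,\qquad\gamma_0=(1+\delta/5)\,\lambda\sqrt{m/n}.$$
Since $u$ lies in the row space of $A$, the vector $v$ has unit norm.

**Lemma 5.** *The variable $\gamma$ has density at most $Cn$, and $\mathbb P(|\gamma|>\gamma_0)\le\delta/10$. Every $b$-bit message $M$ satisfies $I(x;M\mid v)\le C(1+b/n)\log n$.*

*Proof.* Given $(D,z)$, the variable $\gamma$ is an affine function of $\langle\xi,x_\perp\rangle$ with slope at least $(2n)^{-1/2}$. Its conditional density is therefore at most $2n/\|x_\perp\|$. Since $\mathbb E\|x_\perp\|^{-1}\le C$ and $|\gamma|\le1$, we obtain the density bound and $I(\gamma;D)\le C\log n$.

The tail bound follows from $|\gamma|\le\|u\|+|\langle x-u,v\rangle|$, Lemma 4, Chebyshev's inequality and $m\ge C\log n$.

Write $x=\gamma v+\sqrt{1-\gamma^2}\,\omega$. The chain rule, convexity of relative entropy, and Lemma 3 with $U=\{0\}$ and $Y=1$ give
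$$I(x;M\mid v)\le I(\gamma;D)+2b\,\mathbb E\big\|\mathbb E[\omega\omega^T\mid D]\big\|.$$
For a unit vector $w\perp v$, we have
$$\langle\omega,w\rangle^2\le2\langle x,w\rangle^2+\mathbf 1\{\gamma^2>\tfrac12\},\qquad|\langle u,w\rangle|\le n^{-1/2}.$$
Moreover, $\mathbb P(\gamma^2>\frac12)\le e^{-cn}$, because $v$ lies in an $(m+1)$-dimensional subspace independent of $x$. Lemma 4 now completes the proof. ∎

### D.2 Proof of Theorem 2

We simulate the message by a list of guesses, as in rejection sampling [22], and then select from the list.

**Splitting the back-projection.** Let $m'=\lceil(1+\delta)m\rceil$. As in [1], given $x$, the vector $P_{x^\perp}W$ is standard Gaussian on $x^\perp$ and independent of $\langle W,x\rangle$. By the law of large numbers, $\langle W,x\rangle=(\lambda+o_P(1))\sqrt{m'}$.

With a fresh $g\sim\mathcal N(0,I_n)$, put
$$W_1=\sqrt{1-\delta/4}\;W+\sqrt{\delta/4}\;g,\qquad W_2=\sqrt{\delta/4}\;W-\sqrt{1-\delta/4}\;g.$$
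Given $x$, the vector $P_{x^\perp}W_2$ is standard Gaussian and independent of $W_1$. With probability $1-o(1)$,
$$\langle W_1,x\rangle\ge\gamma_0\|W_1\|,\qquad\langle W_2,x\rangle\ge c\sqrt m.\tag{19}$$

**The estimator.** Draw a uniformly random great circle $\mathcal C$ through $W_1/\|W_1\|$. Draw $v_1,\dots,v_N$ independently and uniformly from $\mathcal C$, and draw messages $M^{(j)}\sim P_{M|v}(\cdot\mid v_j)$. Let $w_j$ be the output of the original prior module on $(M^{(j)},G)$. The estimator $\hat x'$ is the $w_j$ that maximizes $\langle W_2,w_j\rangle$.

**The list contains a good estimate.** Let $\iota=\log(P_{M|v,x}/P_{M|v})$ be the information density. Since $\mathbb E\iota_+\le I(x;M\mid v)+1$, Lemma 5 gives $\mathbb P(\iota>\Lambda)\le\delta/10$ for some $\Lambda\le C(1+b/n)\log n$.

On the first event in (19), consider the following ideal experiment. Draw $\gamma$ independently from its true law, and give up if $|\gamma|>\gamma_0$. Otherwise, choose $v$ uniformly among the points of $\mathcal C$ with $\langle v,x\rangle=\gamma$, and draw $M\sim P_{M|v,x}$. Let $q$ be the probability, given $(G,x,W_1,\mathcal C)$, that this experiment has $\iota\le\Lambda$ and produces an output within $t$ of $x$.

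Given $x$ and the first event in (19), the law of $\mathcal C$ is invariant under rotations that fix $x$. The probability of that event does not depend on $x$. Also, $G$ is conditionally independent of all other variables given $x$. The ideal experiment therefore reproduces the true law of $(G,x,v,M)$ on $\{|\gamma|\le\gamma_0\}$. It follows that the conditional mean of $q$ is at least $\mathbb P(\|\hat x-x\|\le t)-\delta/5$.

For a uniform point of $\mathcal C$, the inner product with $x$ has density at least $1/\pi$ on $[-\gamma_0,\gamma_0]$. By Lemma 5, each $w_j$ is thus within $t$ of $x$ with conditional probability at least $qe^{-\Lambda}/(Cn)$. Take $N=\lceil Cne^\Lambda\log(10/\delta)\rceil$. The list then contains such a point with conditional probability at least $1-(\delta/10)^q\ge q-\delta/10$.

**Selection.** Let $w^*$ be the list element closest to $x$, and put $Z=\sqrt{2\log(10N/\delta)}$. With probability at least $1-\delta/10$, every $j$ satisfies
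$$\langle P_{x^\perp}W_2,w_j-w^*\rangle\le Z\|w_j-w^*\|.$$
All list elements have unit norm, so the choice of $\hat x'$ implies
$$\tfrac12\langle W_2,x\rangle\big(\|\hat x'-x\|^2-\|w^*-x\|^2\big)\le Z\big(\|\hat x'-x\|+\|w^*-x\|\big).$$
By (19),
$$\|\hat x'-x\|\le\|w^*-x\|+\frac{CZ}{\sqrt m}\le\|w^*-x\|+C\sqrt{\frac{(1+b/n)\log n}m}.$$
The probabilities lost total at most $2\delta/5+o(1)\le\delta$, which completes the proof. ∎
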